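# ISOLATED SMALL EIGENVALUES AND THE USE OF RANDOMIZATION IN GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a positive definite matrix has condition number κ′ once its ℓ smallest eigenvalues are removed. The conjugate gradient algorithm then needs about (ℓ+1)√κ′ steps, and the true condition number κ enters only through a logarithm. We study strongly convex functions whose Hessian has this property at every point, with eigenvectors that are free to turn. We give a randomized method which, apart from logarithms, needs $\sqrt{(\ell+1)(\ell+1+d)\kappa'}$ evaluations of the function and its gradient. Here d bounds the variation of a resolvent of the Hessian in the trace norm. For d = O(ℓ+1) this is the conjugate gradient count, in any dimension, and it is optimal up to logarithms when κ ≥ (ℓ+1)²κ′. In contrast, for d = ℓ ≥ 1, κ′ ≥ 3 and κ ≥ ℓ³κ′, every deterministic method needs $\ell^{3/2}\sqrt{\kappa'}$ evaluations, up to a logarithm. Randomization can therefore save a polynomial factor in convex minimization with exact gradients. Only evaluations are counted, and arithmetic is exact.

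## Introduction

The conjugate gradient algorithm of Hestenes and Stiefel [8] is little harmed by a few isolated eigenvalues. Cline [5] observed that isolated small eigenvalues are the more expensive kind, since each one delays convergence by a number of steps which depends on the rest of the spectrum. Let the spectrum lie in [α, β], with at most ℓ eigenvalues below α′, where 0 < α ≤ α′ ≤ β, and put

$$k=\ell+1,\qquad \kappa=\beta/\alpha,\qquad \kappa'=\beta/\alpha'.$$

Then $O(k\sqrt{\kappa'}\log(2\kappa/\epsilon))$ steps give relative accuracy ε (see Axelsson and Lindskog [1]). The proof places a zero of a polynomial at each isolated eigenvalue, so it says nothing about a nonlinear problem. We ask whether the bound itself survives.

Let f ∈ C²(ℝⁿ) have Hessian H(x), minimizer x\* and minimum f\*. We make two assumptions.

(i) For every x, the spectrum of H(x) lies in [α, β], and at most ℓ eigenvalues are below α′.

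(ii) For all x and y, with ‖·‖₁ the trace norm,

$$\big\|\alpha'(\alpha'I+H(x))^{-1}-\alpha'(\alpha'I+H(y))^{-1}\big\|_1\le d .$$

Quadratics have d = 0. By the resolvent identity, d may be any uniform bound on the rank of H(x) − H(y) or on ‖H(x) − H(y)‖₁/α′. The value d = n is always allowed. No modulus of continuity is assumed for H. A method knows α, α′, β, ℓ and d. It learns about f through *evaluations*, each of which returns f(x) and ∇f(x) at one point.

We establish three facts. First, a randomized method needs only $\sqrt{k(k+d)\kappa'}$ evaluations, apart from logarithmic factors which do not involve n. For d = O(k) this is the conjugate gradient bound. Second, if κ ≥ k²κ′, no method improves on the order k√κ′, even for quadratics. Third, if d = ℓ ≥ 1, κ′ ≥ 3 and κ ≥ ℓ³κ′, deterministic methods need $\ell^{3/2}\sqrt{\kappa'}$ evaluations, up to a logarithm.

The closest extensions of conjugate gradient theory known to us restrict the motion of the eigenvectors. Kelner et al. [9] assume that f splits over fixed orthogonal subspaces. Liu et al. [11] treat large eigenvalues and assume a Lipschitz Hessian. On the usual classes of convex functions in high dimension, randomization does not improve the order of the evaluation count [12], [14], [17]. It does help for finite sums, whose terms are evaluated separately [16]. We know of no earlier polynomial separation for convex minimization in which every evaluation returns the exact gradient.

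In section 1 we define the algorithm. It carries two points and moves them together. Whenever it meets a direction in which f is nearly flat, it tosses a coin and lets only one of them take the step. In section 2 we show that the separation built up in this way limits the number of such directions, and we deduce the rate of convergence. Section 3 contains the lower bounds. Finally, in section 4, we consider two uses of the result.

## 1. The Algorithm

Nesterov's method [13] reduces the gap f(x) − f\* by a factor ε in O(√κ log(2/ε)) evaluations. If k(k+d)κ′ > κ, this already meets our bound. We therefore assume

$$k(k+d)\kappa'\le\kappa. \tag{1}$$

All constants C, c and all constants in O(·) are absolute.

The algorithm proceeds in *stages*. A stage starts from a point with gap at most δ and seeks one with gap at most 7δ/8. Move the origin to the starting point and add a constant to f so that f(0) = δ. Then 0 ≤ f\* ≤ δ. If f\* ≥ δ/8, the origin is already good enough. Otherwise it suffices to find x with f(x) ≤ 7δ/8, which we call a *success*. A stage consists of independent *attempts* at a success, with the parameters

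$$D=10^4k,\quad \theta=\frac{k}{k+d},\quad \nu=\theta\alpha',\quad \lambda=10^{-8}\nu,$$

$$\tau=\frac{\delta}{80D},\quad r=\sqrt{\tau/\lambda},\quad R=\sqrt{2\delta/\alpha}.$$

Strong convexity gives ‖x\*‖ ≤ R. By (1), D and β/λ are O(κ), and r = O(R).

An attempt collects orthonormal directions $u_1,\dots,u_N$, with N ≤ D, and random signs $\zeta_1,\dots,\zeta_N$. Let V be the span of the directions and Π the projector onto $V^\perp$. For x ∈ ℝⁿ and real t put

$$p=\frac r8\sum_{i\le N}\zeta_iu_i,\qquad G(x,t)=\frac{f(x+tp)+f(x-tp)}2+\frac{(1-t)\delta}{2}.$$

We call x ± tp the two *copies* of (x, t). The function G is convex, and G ≥ 0 for t ≤ 1. Notice that G(x, 0) = f(x) + δ/2, whatever p may be. We identify $V^\perp$ with $V^\perp\times\{0\}$ and call its translates *slices*.

The attempt keeps a current point w = (x, t) with 0 ≤ t ≤ 1, and we write g = G(w). Its basic operation is the following deterministic *probe*.

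**Lemma 1.** *Suppose 7δ/8 < g ≤ 9δ/8, z ∈ V and ‖z‖ ≤ 2R. With $O(\sqrt{\beta/\lambda}\,\log^2 2\kappa)$ evaluations we can produce one of the following.*

*(A) A success.*

*(B) A flat step: a point q = (x′, t′) with 0 ≤ t′ ≤ 1, and a unit vector $u\in V^\perp$, such that G ≤ g + 5τ on the segment from q to q + (r/4)u.*

*(C) A cut: an affine function b ≤ f with b(z) ≥ 5δ/16 and ‖Π∇b‖ ≤ δ/(16R).*

Proof: For a center e, let $\bar M(e)$ minimize $G+\frac\lambda2\|\cdot-e\|^2$ on the slice through e. Nesterov's method, started at e, gives a point M(e) of the slice with

$$|G(M(e))-G(\bar M(e))|\le\frac\tau4,\qquad \|\Pi\nabla G(M(e))+\lambda(M(e)-e)\|\le\frac{\lambda r}4. \tag{2}$$

To bound the cost, notice that a point with t ≤ 1 and G ≤ 2δ has both copies within 2R of x\*. Every center below is an affine combination of two such points with bounded coefficients, or lies within r of one such point. Its copies are thus within O(R) of x\*, and $\|\bar M(e)-e\|=O(\beta R/\lambda)$. Hence (2) holds once this distance has been divided by $(2\kappa)^{C}$. That takes $O(\sqrt{\beta/\lambda}\log2\kappa)$ evaluations. It remains to use only O(log 2κ) centers.

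By convexity, we have (B) whenever we find two points of one slice, at least r/4 apart, at which G ≤ g + 5τ.

*Doubling.* Put $w_s=(1-s)w+s(z,0)$. Since ‖z − x\*‖ ≤ 3R, we have G(z, 0) ≤ 11κδ. Let s be the largest power of 1/2 not exceeding τ/(11κδ), and let $q=w_s$. We maintain the property that q lies in the slice through $w_s$ and G(q) ≤ g + 3τ.

As long as s < 1 and G(M(2q − w)) ≤ g + 3τ, replace q by M(2q − w) and double s. If s reaches 1, then q = (x′, 0) with f(x′) ≤ g + 3τ − δ/2 ≤ 7δ/8. This is (A).

*Bisection.* Otherwise the doubling stops with s ≤ 1/2. For 1 ≤ a ≤ 2 put $e_a=w+a(q-w)$. The value $G(M(e_a))$ is at most g + 4τ for a = 1 and exceeds g + 3τ for a = 2.

A change Δ in a moves the copies of $e_a$ by O(R)Δ, and so changes $\bar M(e_a)-e_a$ by O(βR/λ)Δ. Thus $G(\bar M(e_a))$ is Lipschitz in a with constant $(2\kappa)^{C}\delta$. By (2), O(log 2κ) bisections find a value of a for which $v_0=M(e_a)$ satisfies

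$$g+2\tau\le G(v_0)\le g+4\tau .$$

Suppose $\|v_0-e_a\|\ge r/2$. The point $w+(v_0-w)/a=q+(v_0-e_a)/a$ has G ≤ g + 4τ. It lies in the slice through q, at distance at least r/4 from q, so we have (B). In the remaining case, (2) shows that $y_0=\Pi\nabla G(v_0)$ has norm at most λr.

*Cancellation.* We now remove $y_0$ by adding positive multiples of nearby gradients. Put $\omega_0=1$, and for j = 1, 2, …, while $y_{j-1}\ne0$, put

$$v_j=M\Big(v_0-r\frac{y_{j-1}}{\|y_{j-1}\|}\Big),\qquad \omega_j=\frac{\|y_{j-1}\|}{\lambda r},\qquad y_j=y_{j-1}+\omega_j\Pi\nabla G(v_j).$$

Since $v_0$ competes in the minimization, $G(v_j)\le G(v_0)+\tau/2+\tau/4\le g+5\tau$. If $\|v_j-v_0\|\ge r/4$, we have (B). Otherwise (2) gives

$$\Big\|\Pi\nabla G(v_j)+\lambda r\frac{y_{j-1}}{\|y_{j-1}\|}\Big\|\le\frac{\lambda r}2 .$$

Hence $\|y_j\|\le\|y_{j-1}\|/2$ and $\|\Pi\nabla G(v_j)\|\le3\lambda r/2$. Convexity gives $G(v_j)\ge G(v_0)-\|y_0\|r/4$. The tangent plane $L_j$ of G at $v_j$ therefore satisfies

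$$L_j(v_0)\ge G(v_0)-\tau/4-3\tau/8>g .$$

This is also true of $L_0$. After j steps, let L be the average of $L_0,\dots,L_j$ with weights $\omega_0,\dots,\omega_j$. Then L ≤ G, $\|\Pi\nabla L\|\le\|y_j\|\le2^{-j}\lambda r$, and $L(w)\le g<L(v_0)$.

It follows that L > g at $w+(v_0-w)/(as)$. This point lies in the slice through (z, 0), within $(2\kappa)^{C}R$ of (z, 0). After O(log 2κ) steps, or earlier if $y_j=0$, we thus have L(z, 0) ≥ g − δ/16 and ‖Π∇L‖ ≤ δ/(16R). The function b = L(·, 0) − δ/2 satisfies (C). ∎

An attempt starts with N = 0, p = 0 and w = (0, 1). It also keeps a convex set $\Omega\subset\mathbb R^D$, initially the ball of radius 2R about the origin. For $m\in\mathbb R^D$ write $Z(m)=\sum_{i\le N}m_iu_i$. The following steps are repeated.

1. Probe with z = Z(m̄), where m̄ is the centroid of Ω. In case (A), stop with a success.

2. In case (C), replace Ω by {m ∈ Ω : b(Z(m)) < b(z)}. Give up if Ω is empty or the number of cuts has reached 2D log 32κ.

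3. In case (B), stop with a success if f(x′) ≤ 7δ/8. Otherwise append u to the directions, draw a fair sign ζ, and set
$$p\leftarrow p+\zeta\,\frac r8\,u,\qquad w=(x,t)\leftarrow\Big(x'+\frac{t'r}8\,u,\ t'\Big).$$
Stop with a success if now f(x) ≤ 7δ/8. Failing that, give up if G(w) > 9δ/8 or N = D.

Since G(w) ≥ f(x), the hypothesis of Lemma 1 holds at every probe. An attempt makes O(k log 2κ) probes, and so costs

$$O\big(\sqrt{k(k+d)\kappa'}\,\log^32\kappa\big) \tag{3}$$

evaluations.

Step 2 is the center of gravity method [10]. The cancellation is a nonlinear inverse iteration, related to the modified perceptron algorithm of Blum et al. [3]. Averaging f over random displacements is familiar from randomized smoothing [6]. Here, however, a single displacement is kept for the whole attempt, and it serves only to count directions.

## 2. The Effect of the Coin Tosses on the Rate of Convergence

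We measure the cost of holding two points apart by

$$\Phi(p)=\min_x\frac{f(x+p)+f(x-p)}2-f^* .$$

This function is convex and nonnegative, with Φ(0) = 0. Assumption (i) suggests that a random sum of many more than ℓ orthogonal steps makes Φ large. The difficulty is that each direction depends on the earlier signs, so it might always be one of the flat directions at the current point. Assumption (ii) allows us to compare the sum with a Gaussian vector in the whole space, which involves no choice of directions.

**Lemma 2.** *Let orthonormal vectors $u_1,\dots,u_N$ be chosen one at a time, with an independent fair sign $\zeta_i$ drawn after each $u_i$. Let each vector, and each decision to stop, be a function of the earlier signs. Then for every ρ > 0,*

$$\mathbb E N\le 96k+\frac{11}{\nu\rho^2}\,\mathbb E\,\Phi\Big(\rho\sum_{i\le N}\zeta_iu_i\Big).$$

Proof: Put $\Psi(p)=\min_q\{\Phi(q)+\frac\nu2\|p-q\|^2\}$, so that 0 ≤ Ψ ≤ Φ. We first show that the Hessian of Ψ stays close to one fixed matrix.

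Write $X(x)=\alpha'H(x)^{-1}$ and $J(X)=(I+X)^{-1}$. By the implicit function theorem, Φ and Ψ are of class C². The Hessian of Φ is a Schur complement, equal to $2(H(x_+)^{-1}+H(x_-)^{-1})^{-1}$ at the minimizing pair $x_\pm$. Hence for every p there are points $x_\pm$ with

$$\nabla^2\Psi(p)=\nu\,J\Big(\theta\,\frac{X(x_+)+X(x_-)}2\Big)\preceq\nu I. \tag{4}$$

Assumption (ii) says that $\|J(X(x))-J(X(y))\|_1\le d$. Let $\tilde X(x)$ be X(x) with its eigenvalues above 1 replaced by 1. At most ℓ eigenvalues change, so $\|J(X)-J(\tilde X)\|_1\le\ell/2$. Since $\|I+\tilde X\|\le2$, the resolvent identity gives

$$\|\tilde X(x)-\tilde X(y)\|_1\le4(d+\ell).$$

Replacing X by $\tilde X$ in (4) changes J by a matrix of rank at most 2ℓ and norm at most 1. Replacing $\tilde X(x_\pm)$ by $\tilde X(0)$ then changes it by at most 4θ(d+ℓ) ≤ 4k in the trace norm. With $J_0=J(\theta\tilde X(0))$ we conclude that

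$$\|\nu^{-1}\nabla^2\Psi(p)-J_0\|_1\le6k,\qquad J_0\succeq I/2. \tag{5}$$

Now let Y be Gaussian in ℝⁿ with mean zero and covariance σ²I, where σ² = πρ²/2. Generate the signs by $\zeta_i=\operatorname{sign}(u_i^TY)$. Each $u_i$ is orthogonal to its predecessors and is determined by their coefficients. By induction, the coefficients $u_i^TY$ are successive independent N(0, σ²) draws, and the part of Y orthogonal to the directions used so far remains Gaussian. In particular the signs have the required distribution.

Let Q project onto the span of $u_1,\dots,u_N$, and put $P=\rho\sum\zeta_iu_i$. Given the coefficients, (I − Q)Y is centered Gaussian with covariance σ²(I − Q). Given only the signs, QY has mean P and total variance (1 − 2/π)σ²N.

For a centered Gaussian vector W with covariance Σ, the heat equation gives

$$\mathbb E\Psi(y+W)-\Psi(y)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(\Sigma\,\nabla^2\Psi(y+\sqrt s\,W)\big)\,ds. \tag{6}$$

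Apply this first to Y, and then conditionally to (I − Q)Y. By (5),

$$\mathbb E\Psi(Y)\ge\frac{\nu\sigma^2}2(\operatorname{tr}J_0-6k),$$

$$\mathbb E\Psi(Y)\le\mathbb E\Psi(QY)+\frac{\nu\sigma^2}2\Big(\operatorname{tr}J_0-\frac{\mathbb EN}2+6k\Big).$$

From ∇²Ψ ⪯ νI we also have

$$\mathbb E\Psi(QY)\le\mathbb E\Psi(P)+\frac{\nu\sigma^2}2\Big(1-\frac2\pi\Big)\mathbb EN .$$

When the three inequalities are combined, tr J₀ cancels, and with it all dependence on n. What remains is

$$\Big(\frac2\pi-\frac12\Big)\mathbb EN\le12k+\frac{4}{\pi\nu\rho^2}\,\mathbb E\Phi(P).$$

The lemma follows because 2/π − 1/2 > 1/8. ∎

Suppose now that f\* < δ/8. We consider the three ways in which an attempt can be given up.

*Step 2.* Fix all the signs. Define $m^*\in\mathbb R^D$ by $m_i^*=u_i^Tx^*$ for every direction found during the attempt, with the other coordinates zero. Let B be the ball about m\* of radius $\sqrt{\delta/(4\beta)}$. It lies in the initial Ω.

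Let m ∈ B. At any cut, the point Z(m) + Πx\* is within $\sqrt{\delta/(4\beta)}$ of x\*, so f < δ/4 there. Therefore

$$b(Z(m))<\delta/4+\|\Pi\nabla b\|R\le5\delta/16\le b(z).$$

Thus B always remains in Ω. By Grünbaum's theorem [7], a cut through the centroid of a convex body retains at most the fraction 1 − 1/e of its volume. The ball B has $(32\kappa)^{-D/2}$ times the initial volume, so there are at most 1.1 D log 32κ cuts. The attempt is never given up in step 2.

*The test G(w) > 9δ/8.* The coin toss in step 3 moves one copy of q by (t′r/4)u and leaves the other in place. The expected new value of G(w) is therefore

$$\tfrac12G(q)+\tfrac12G\big(q+(t'r/4)u\big)\le g+5\tau,$$

where G is formed with the old p. Nothing else changes w, and there are at most D tosses. The final value $g_N$ thus satisfies

$$\mathbb E g_N\le\delta+5\tau D=17\delta/16 .$$

Since $g_N\ge0$, the probability that $g_N>9\delta/8$ is at most 17/18.

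*The test N = D.* A coin is tossed only when f(x′) > 7δ/8. In that case

$$(1-t')\delta/2\le G(q)-f(x')<5\delta/16 .$$

So the current point always has t ≥ 1/4, and at the end $\Phi(p/4)\le\Phi(tp)\le g_N$. Lemma 2 with ρ = r/32 gives

$$\mathbb EN\le96k+11\cdot1024\cdot\frac{17}{16}\cdot\frac{\delta}{\tau}\cdot\frac\lambda\nu<\frac D{50}.$$

Hence N = D has probability less than 1/50.

An attempt therefore succeeds with probability at least 1/18 − 1/50 > 1/30.

To assemble the method, start at x₀ with δ = ‖∇f(x₀)‖²/(2α). This lies between the initial gap and κ times that gap. Run S = ⌈8 log(3κ/ε)⌉ stages, multiplying δ by 7/8 after each. In each stage make up to ⌈30 log(S/η)⌉ attempts, and keep the old point if none succeeds. A stage whose starting gap is at most δ then misses its goal with probability at most η/S. We cut off any attempt which exceeds the count (3); this can happen only after an earlier stage has missed. These estimates give our main result.

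**Theorem 1.** *Let 0 < ε, η ≤ 1/2 and Λ = log(3κ/ε). For every n and every f satisfying (i) and (ii), the method returns, with probability at least 1 − η, a point x with f(x) − f\* ≤ ε(f(x₀) − f\*). It uses at most*

$$C\,\sqrt{k(k+d)\kappa'}\;\log^3(2\kappa)\;\Lambda\log(\Lambda/\eta)$$

*evaluations.*

## 3. Randomized vs. Deterministic Methods

For d = O(k), Theorem 1 gives k√κ′ evaluations apart from logarithms. We first check that this order is needed, by a direct use of the Wishart argument of Braverman et al. [4]. In both theorems of this section the method starts at the origin.

**Theorem 2.** *Let κ ≥ k²κ′. For every randomized method making fewer than ⌊ck√κ′⌋ evaluations, there is a quadratic satisfying (i), and (ii) with d = 0, on which the method fails to halve the gap with probability at least 3/4.*

Proof: Let $A=WW^T$, where W is an n × n standard Gaussian matrix, and let $f(x)=\frac12x^TAx-x_1$. With probability at least 0.9 for large n, we have ‖A‖ ≤ 9n, and for every j the j-th smallest eigenvalue of A is at least c₁j²/n (Szarek [15]). Scale so that β = 9n and take n = ⌊c₂k√κ′⌋ with c₂ small. These bounds then imply (i).

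Count the output as one more evaluation, making at most T = ⌊ck√κ′⌋ in all. We may suppose that the method multiplies A by T orthonormal vectors. After t products, let $r_t$ be the residual at the minimizer of f over their span, and let $-q_t/2$ be the value there. Thus ‖r₀‖ = 1 and q₀ = 0.

The conditional Wishart lemma [4] states that, given the first t products, the Schur complement $S_t$ of A on the orthogonal complement of this span is distributed as $W'W'^T$, with W′ standard Gaussian of order n − t.

Let v be the next vector and $a=v^Tr_t$. Then $v^TS_tv=\chi^2$ has n − t degrees of freedom. The part of $S_tv$ orthogonal to v is χγ, where γ is an independent standard Gaussian vector of dimension n − t − 1. One step of elimination gives

$$q_{t+1}=q_t+a^2/\chi^2,\qquad r_{t+1}=(r_t-av)-a\gamma/\chi .$$

For t ≤ n/2, the quantity $\|r_{t+1}\|^2/\|r_t\|^2-1$ therefore has conditional mean and mean square O(1/n). It follows that $\mathbb E(\|r_T\|^2-1)^2$ and $\mathbb Eq_T$ are O(T/n).

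Twice the smallest gap in the final span is $r_T^TS_T^{-1}r_T$, which is conditionally distributed as $\|r_T\|^2/\chi_1^2$. If c is small, then with probability at least 0.9 this is at least 1/8 while $q_T<1/8$. In that event the gap has not been halved. Averaging over A completes the proof. ∎

For deterministic methods we begin with a difficult quadratic. We then alter it away from the points that were evaluated, so that most of its small eigenvalues disappear. The tool is an interpolation lemma. Its use of a convex envelope follows Azagra, Le Gruyer and Mudarra [2].

**Lemma 3.** *Given m ≥ 2 points $y_i\in\mathbb R^n$, there are smooth convex functions h with tr ∇²h ≤ C log m everywhere, whose values and gradients at the $y_i$ are arbitrarily close to those of ‖y‖²/2.*

Proof: If all the points coincide, a tangent plane will do. Otherwise let E be the set of unit vectors along the nonzero differences $y_j-y_i$. Let s ≥ 2 be the least even integer with s ≥ log |E|, and put

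$$\mathcal N(v)=\Big(\sum_{e\in E}(e^Tv)^s\Big)^{1/s},\qquad \phi=\mathcal N^2/2 .$$

Where 𝒩 > 0, differentiation and Hölder's inequality give

$$\operatorname{tr}\nabla^2\phi\le(s-1)\,\mathcal N^{2-s}\sum_{e\in E}(e^Tv)^{s-2}\le(s-1)|E|^{2/s}\le C\log m=:\mu .$$

The convex function φ has a Lipschitz gradient. As in (6), for a standard Gaussian vector ξ and all y and σ,

$$\mathbb E\phi(y+\sigma\xi)\le\phi(y)+\mu\sigma^2/2. \tag{7}$$

Let $a_i$ be the tangent plane of ‖y‖²/2 at $y_i$, and put $U_i(y)=a_i(y)+\phi(y-y_i)$. With $v=y_j-y_i$,

$$a_j(y)-a_i(y)=v^T(y-y_i)-\|v\|^2/2\le\phi(y-y_i).$$

So $a_j\le U_i$ for all i and j.

Let h₀ be the greatest convex minorant of $\min_iU_i$. Then $a_i\le h_0\le U_i$, so h₀ has the required value and gradient at $y_i$. Moreover, h₀(y) is the infimum of the averages $\sum\omega_jU_{i_j}(v_j)$ over convex combinations $y=\sum\omega_jv_j$. Translating every $v_j$ by σξ shows that h₀ inherits (7).

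The convolution of h₀ with a narrow Gaussian is smooth and convex and also satisfies (7), so the trace of its Hessian is at most μ. Its values and gradients at the $y_i$ converge to those of h₀ as the width tends to zero. ∎

**Theorem 3.** *Let ℓ ≥ 1, κ′ ≥ 3 and κ ≥ ℓ³κ′, and put*

$$T=\Big\lfloor c\,\ell^{3/2}\sqrt{\kappa'/\log(\ell\kappa')}\Big\rfloor .$$

*For every deterministic method making fewer than T evaluations in dimension n = 3T, there is a smooth f satisfying (i), and (ii) with d = ℓ, on which the method fails to halve the gap.*

Proof: Scale so that β = 5; then α′ ≤ 5/3. We start from the classical construction [12], [13]. For orthonormal $u_1,\dots,u_{2T}$, write $\xi_i=u_i^Tx$ and $\xi_{2T+1}=0$, and define A by

$$x^TAx=\sum_{i\le2T}(\xi_i-\xi_{i+1})^2+\|x\|^2-\sum_{i\le2T}\xi_i^2 .$$

Let $F(x)=\frac12x^TAx-\xi_1$. If x is orthogonal to $u_t,\dots,u_{2T}$, the value and gradient of F at x depend only on $u_1,\dots,u_t$.

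Let $x_1,\dots,x_{T-1}$ be the evaluation points and $x_T$ the output. As the method runs, choose each $u_t$ orthogonal to its predecessors and to $x_1,\dots,x_{\min(t,T)}$. Then

$$F(0)=0,\qquad \min F=-T,\qquad F(x_T)\ge-(T-1)/2,$$

so the method fails on F. Let x₀ = 0 and let $x_{T+1}$ minimize F. The method also fails on every convex f having the values and gradients of F at $x_0,\dots,x_{T+1}$. We construct such an f in the stated class.

The eigenvalues of A are $4\sin^2((2j-1)\pi/(8T+2))$ for 1 ≤ j ≤ 2T, together with 1 repeated T times. Hence A ⪯ 4I, and its j-th smallest eigenvalue is at least j²/(9T²). Write $A^{-1}=I/4+B^2$, with B symmetric. The j-th largest eigenvalue of B² is at most 9T²/j².

Put $g_t=Ax_t$, apply Lemma 3 to the points $Bg_t$, and consider

$$\psi(g)=\|g\|^2/8+h(Bg).$$

Its values and gradients at the $g_t$ are arbitrarily close to those of $\frac12g^TA^{-1}g$. Make them equal by adding small affine functions multiplied by fixed smooth cutoffs about the distinct $g_t$. For a sufficiently accurate h, we then have everywhere

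$$\nabla^2\psi=I/4+BKB+E',$$

where K ⪰ 0, tr K ≤ C log(T+2) and ‖E′‖₁ ≤ 1/100.

Let $f(x)=\psi^*(x)-u_1^Tx$, where ψ\* is the convex conjugate. This function is smooth and has the required values and gradients. Its inverse Hessian at any point is a value of ∇²ψ, so H ⪯ 5I.

With eigenvalues in decreasing order, Weyl's product inequality gives

$$\lambda_{2i-1}(BKB)\le\lambda_i(B^2)\lambda_i(K)\le9T^2\operatorname{tr}K/i^3 .$$

For small c it follows that

$$\alpha'\lambda_j(BKB)\le\Big(\frac{\ell}{4j}\Big)^3\quad\text{for all }j.$$

The j-th largest eigenvalue of $X=\alpha'H^{-1}$ is thus at most 0.44 + (ℓ/4j)³. This is below 1 for j > ℓ and below ℓ³ for j = 1, which proves (i). Finally, with J as in Lemma 2,

$$\|J(X)-J(\alpha'I/4)\|_1\le\frac1{60}+\sum_j\min\Big\{1,\Big(\frac\ell{4j}\Big)^3\Big\}\le\frac1{60}+\frac{3\ell}8\le\frac\ell2 .$$

This proves (ii) with d = ℓ. ∎

Figure 1 collects the results for the case in which all three theorems apply.

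| Functions | Methods | Evaluations needed to halve the gap |
|---|---|---|
| Quadratics satisfying (i) | Deterministic or randomized | $\ell\sqrt{\kappa'}$ |
| All f satisfying (i) and (ii) | Randomized | $\ell\sqrt{\kappa'}$ |
| All f satisfying (i) and (ii) | Deterministic | at least $\ell^{3/2}\sqrt{\kappa'}$ |

Figure 1. Worst Case over All Dimensions, up to Powers of log κ, for d = ℓ ≥ 1, κ′ ≥ 3 and κ ≥ 4ℓ³κ′

## 4. Use of the Algorithm for Trace-Class Perturbations and Problems of Moderate Order

Suppose first that H(x) = A + K(x), where A ⪰ 2α′I is fixed but unknown and ‖K(x)‖₁ ≤ mα′ for an integer m ≥ 1. At most m eigenvalues of K(x) are below −α′, so at most m eigenvalues of H(x) are below α′. Also, (ii) holds with d = 2m. The subspace on which K(x) acts may change arbitrarily with x.

**Corollary.** *If such a function has αI ⪯ H(x) ⪯ βI, then $O(m\sqrt{\beta/\alpha'})$ evaluations, times the logarithmic factors of Theorem 1, suffice in any dimension.*

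In particular, if αI ⪯ H(x) ⪯ I and tr(I − H(x)) ≤ m, the count is nearly linear in m.

Suppose next that only (i) is known. We may still take d = n.

**Corollary.** *Under (i) alone, with ℓ < n, $O(\sqrt{kn\kappa'})$ evaluations suffice, times the logarithmic factors of Theorem 1.*

For k ≪ n/κ′ this improves on the order n of cutting plane methods. For example, take κ′ = 3 and κ = 3ℓ³, and let n be the dimension in Theorem 3. Every deterministic method then needs n/3 evaluations to halve the gap. The randomized method needs only $n^{5/6}$ times a power of log n.

We have not determined whether the factor $\sqrt{1+d/k}$ in Theorem 1 is necessary when d is much larger than k. The constants and the powers of the logarithms have not been optimized, and the work of computing centroids in dimension O(k) has not been counted. The method is thus a statement about how many gradients are needed, and we do not propose it for practical use in its present form.
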